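# HOW MANY MODES DOES VECTOR-VALUED SPECTRAL ANALYSIS NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector-valued Spectral Analysis (VSA) expands a spatiotemporal signal in eigenfunctions of a kernel operator built from $Q$ pointwise delays. We study how the number of eigenfunctions needed for reconstruction grows with $Q$, for the Markov-normalized Gaussian kernel of fixed bandwidth in the infinite-data limit. Our bounds hold for every bounded signal of an invertible measure-preserving system, without mixing or spectral gap assumptions. If $n$ frequency intervals of width $2\pi/Q$ can carry only a small part of the continuous spectrum, then, for most $Q$, the continuous-spectrum variance recovered by $n$ modes is little more than the one-step linear prediction error. An upper bound of matching order also holds. Unless the continuous-spectrum part of the signal is white noise, accurate reconstruction thus takes, for most $Q$, on the order of $Q$ modes if its spectrum is absolutely continuous, and $Q^{\alpha+o(1)}$ modes if its spectrum has exact dimension $\alpha$. The prediction error term cannot be multiplied by any constant below one: we construct a Bernoulli system that four modes reconstruct with vanishing error. For the Kuramoto–Sivashinsky model with a nontrivial $O(2)$-invariant ergodic measure and a short sampling interval, one mode of proper orthogonal decomposition outperforms any fixed number of VSA modes on a set of $Q$ of density one.

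## 1. Introduction

Modal decompositions of spatiotemporal data are asked to do two things. They should represent the signal with few terms, and the terms should evolve coherently under the dynamics. Proper Orthogonal Decomposition (POD) is optimal for the first purpose among sums of products of temporal and spatial functions. Eigenfunctions of the Koopman operator are ideal for the second.

Giannakis, Ourmazd, Slawinska, and Zhao [1] introduced VSA to serve both purposes. Its patterns are eigenfunctions of a kernel operator on the product of state space and the spatial domain. They need not be separable, so they can be more efficient than POD modes. As the number of delays $Q$ grows, the operator converges to one that commutes with the Koopman operator. The Kuramoto–Sivashinsky (KS) experiments in [1] hint that these two properties compete. The first nonconstant pattern explains 0.91 of the variance with 15 delays. With 500 delays, on a longer record, it explains 0.23, as does the leading POD mode.

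To our knowledge, existing theory does not decide whether efficiency can survive many delays. Das and Giannakis [2] showed that the limit operator annihilates observables with continuous spectrum. This says nothing about the eigenfunctions at finite $Q$ whose eigenvalues tend to zero, and [1, Section 4.3.1] points to these as a way of recovering such observables. Giannakis [3] bounded the coherence of finite-delay eigenfunctions in terms of spectral gaps.

More is known for covariance kernels. Their limiting eigenvalues reflect the Koopman point spectrum [4], and the smaller eigenvalues are a subject of Toeplitz theory [5]. The closest precursor of our work is that of Guarneri [6], who related the entropy and effective rank of a time-averaged covariance operator to dimensions of the spectral measure. Such results count the dimensions needed to approximate most of the $Q$ lagged copies of a signal. VSA has to approximate only one copy, at the end of the delay window, and one dimension could suffice for that. Moreover, its modes depend on correlations of all orders.

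Here, we bound the reconstruction error itself. For the Markov-normalized Gaussian kernel of fixed bandwidth, we show that:

a) For most $Q$, a number of modes too small to resolve the continuous spectrum at scale $1/Q$ recovers essentially no more of its variance than the linear prediction error.

b) For most $Q$, a constant multiple of the number that does resolve it recovers the signal to any prescribed accuracy.

c) The allowance for prediction error in a) is attained. A leading eigenfunction can be white noise for all large $Q$, and converge to the signal itself.

The main idea is to treat $Q$ as a variable. When the window is lengthened, $Q$ times the sum of the leading eigenvalues gains a multiple of the variance that the leading modes explain in the new samples, up to controlled errors. A small eigenvalue sum therefore forces those modes to be nearly orthogonal to the future of the signal. This is a discrete, nonlinear relative of Fuchs's formula [7] for the derivative of a prolate eigenvalue with respect to the length of the interval.

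The paper is organized as follows. Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 treats its sharpness. Section 5 applies the results to the KS model, and Section 6 concludes. Three appendices contain eigenvalue estimates, the analysis of the example, and an extension to variable bandwidths.

## 2. Background

### 2.1. Dynamical system and spectral measure

Let $(X,\mu)$ and $(Y,\nu)$ be standard probability spaces, representing the state space and the spatial domain. Let $\Phi$ be an invertible measure-preserving map of $X$, such as the time-$\tau$ map of a flow. Set $\Omega=X\times Y$, $\rho=\mu\times\nu$, and $T=\Phi\times\mathrm{id}$. The Koopman operator on $L^2(\rho)$ is $Uf=f\circ T$.

The signal is a bounded measurable function $F:\Omega\to\mathbb R$. After rescaling the bandwidth, we may assume $|F|\le1$. Write $F=F_p+F_c$, where $F_p$ is the projection of $F$ onto the closed span of the eigenfunctions of $U$.

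The spectral measure $\sigma$ of $F$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$ is defined by $\langle F,U^qF\rangle=\int e^{iq\theta}d\sigma$. It is the spatial average of the local power spectra. Its continuous part $\sigma_c$ is the spectral measure of $F_c$. We define

$$\kappa(n,Q)=\max\{\sigma_c(B): B\text{ is a union of }n\text{ closed arcs of length }2\pi/Q\}.$$

For fixed $n$, this quantity decreases to zero as $Q\to\infty$. It equals $\sigma_c(\mathbb T)$ when $n\ge Q$.

### 2.2. VSA operators and reconstruction error

Fix a bandwidth $\epsilon>0$ and put $\beta=2/\epsilon$. The letter $C$ denotes positive constants depending only on $\epsilon$. Constants with a subscript may also depend on that subscript and on the system.

We write $f\otimes g$ both for the kernel $f(\omega)g(\omega')$ and for its integral operator. A *Gram kernel* is a sum $\sum_jg_j\otimes g_j$ whose diagonal $\sum_jg_j^2$ is bounded. Its operator is positive, with trace equal to the integral of the diagonal. Sums and pointwise products of Gram kernels are Gram.

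The normalized delay vector $v_Q=Q^{-1/2}(F,U^{-1}F,\dots,U^{-(Q-1)}F)$ lies in the unit ball of $\mathbb R^Q$. Define

$$c_Q(\omega,\omega')=v_Q(\omega)\cdot v_Q(\omega'),\qquad a_Q=|v_Q|^2,\qquad d_Q^2=a_Q\otimes1+1\otimes a_Q-2c_Q .$$

Let $\Gamma_Q$ and $K_Q$ be the operators with kernels $c_Q$ and $k_Q=e^{-d_Q^2/\epsilon}$. As in [1], the Markov operator $P_Q$ has kernel

$$\frac{k_Q}{l_Q\otimes r_Q},\qquad r_Q=K_Q1,\qquad l_Q=K_Q(1/r_Q).$$

Its stationary probability density $m_Q$ is proportional to $l_Q/r_Q$. The symmetrized operator $\hat P_Q=m_Q^{1/2}P_Qm_Q^{-1/2}$ has the Gram kernel

$$\hat p_Q=(w_Q\otimes w_Q)\,e^{\beta c_Q},\qquad w_Q=e^{-\beta a_Q/2}(l_Qr_Q)^{-1/2}.$$

We have $e^{-2\beta}\le k_Q\le1$, and $m_Q^{1/2}$ is a unit eigenvector of $\hat P_Q$ with eigenvalue 1. Hence

$$C^{-1}\le r_Q,l_Q,w_Q,m_Q\le C,\qquad \operatorname{tr}\hat P_Q\le C,\qquad \hat P_Q\ge m_Q^{1/2}\otimes m_Q^{1/2}.\tag{1}$$

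Order the orthonormal eigenfunctions of $\hat P_Q$ with positive eigenvalues by decreasing eigenvalue, breaking ties arbitrarily. Let $\Pi_{n,Q}$ project onto the first $n$ of them, or onto all of them if there are fewer. The $n$-mode VSA reconstruction is $F_{n,Q}=m_Q^{-1/2}\Pi_{n,Q}m_Q^{1/2}F$, and its error is

$$\mathcal E(n,Q)=\|F-F_{n,Q}\|^2_{L^2(m_Q\rho)}=\|(I-\Pi_{n,Q})m_Q^{1/2}F\|^2 .$$

In this norm, no other coefficients for the same modes give a smaller error. By (1), the norm is equivalent to that of $L^2(\rho)$, uniformly in $Q$.

The function $d_Q^2$ is an ergodic average for $T^{-1}\times T^{-1}$, so it converges in $L^2$ to an invariant function. All subsequent operations are Lipschitz on the relevant ranges. Thus, as in [1, 2], $\hat P_Q$ converges in Hilbert–Schmidt norm to an operator $\hat P_\infty$ commuting with $U$, and $m_Q$ converges in $L^2$ to an invariant density $m_\infty$. We write $\|\cdot\|_*$ for the norm of $L^2(m_\infty\rho)$.

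Call the system *homogeneous* if $\mu$ is ergodic and the law of the time series $(F(\Phi^qx,y))_{q\in\mathbb Z}$ does not depend on $y$. In that case, every invariant $L^2$ limit of functions of the delay vectors is constant. In particular, $m_\infty=1$.

### 2.3. Prediction error

Define

$$e_*=\inf\{\|F-g\|_*:g\in\operatorname{span}(UF,U^2F,\dots)\},\qquad \Delta=\|F_c\|_*^2-e_*^2 .$$

Let $\sigma_*'\,d\theta/2\pi$ be the absolutely continuous part of the spectral measure of $F$ in $L^2(m_\infty\rho)$. The Szegő–Kolmogorov theorem [5] states that

$$e_*^2=\exp\int_{\mathbb T}\log\sigma'_*\,\frac{d\theta}{2\pi}.$$

This is also the error of one-step linear prediction from the past; see [8] for such prediction in the Koopman setting. By Jensen's inequality, $\Delta\ge0$, with equality exactly when $F_c$ is white noise (possibly zero) in $L^2(m_\infty\rho)$.

If $F$ has $k$ bounded derivatives along a flow sampled at interval $\tau$, then

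$$e_*\le\|(I-U)^kF\|_*\le\tau^k\|\partial_t^kF\|_\infty .\tag{2}$$

For a finely sampled smooth signal, $\Delta$ is therefore nearly all of the continuous-spectrum variance.

## 3. Lower bound on the reconstruction error

### 3.1. Main result

**Theorem 1.** *In the setting of Section 2, for every $\delta\in(0,1)$ there are $\kappa_0>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\kappa(n,N)\le\kappa_0$, then*

$$\mathcal E(n,Q)\ \ge\ \|F_c\|_*^2-e_*^2-\delta$$

*for all but at most $\delta N$ of the integers $Q\in[N,2N)$.*

The proof rests on two lemmas. Both involve the positive operator $H_Q\ge\hat P_Q$ with kernel $(1+c_Q)\hat p_Q$. The first, proved in Appendix A, controls the nonlinear terms of the kernel using only the power spectrum.

**Lemma 2.** *For every $\eta>0$ there is $C_\eta$ such that, for all $n,Q$ and all orthogonal projections $E$ of rank at most $n$,*

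$$\operatorname{tr}(EH_Q)\le\eta+C_\eta\|E\hat P_QE\|+C\kappa(n,Q).$$

### 3.2. Effect of lengthening the delay window

Fix an integer $h\ge1$. Appending $h$ future samples to the window produces the increment

$$D_Q=(Q+h)\,U^h\hat P_{Q+h}U^{-h}-Q\hat P_Q .$$

**Lemma 3.** *The Hilbert–Schmidt norm of $D_Q$ is at most $C_h$. As $Q\to\infty$, uniformly over orthogonal projections $E$ of rank at most $Q$,*

$$\operatorname{tr}(ED_Q)\ge\beta\sum_{q=1}^h\|Em_Q^{1/2}U^qF\|^2-C_h\big(\operatorname{tr}EH_Q\big)^{1/2}-o(1).$$

*Proof.* Put $b=\sum_{q=1}^hU^qF\otimes U^qF$. Then

$$c_{Q+h}\circ(T^h\times T^h)=c_Q+\frac{b-hc_Q}{Q+h}.$$

So the shifted versions of $a_{Q+h}$ and $k_{Q+h}$ differ from $a_Q$ and $k_Q$ by $O(1/Q)$ in the supremum norm. By invariance of $\rho$ and (1), the same holds successively for $r$, $l$, and $w$. Write $U^hw_{Q+h}=w_Q(1+u_0/(Q+h))$, where $|u_0|\le C_h$. Taylor expansion shows that the kernel of $D_Q$ is

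$$\beta b\,\hat p_Q+(u_1\otimes1+1\otimes u_1)\hat p_Q+(u_2\otimes1+1\otimes u_2)c_Q\hat p_Q+O(1/Q),\tag{3}$$

where $u_1=u_0+h/2$ and $u_2=-h\beta/2$. This gives the norm bound.

For a bounded real function $g$, (1) implies $\operatorname{tr}(Eg\hat P_Qg)\ge\|Em_Q^{1/2}g\|^2$. Taking $g=U^qF$ handles the first term of (3).

Next, let $B$ be the operator with kernel $\hat p_Q$ or $c_Q\hat p_Q$, so that $0\le B\le H_Q$. For bounded $u$, the Cauchy–Schwarz inequality gives

$$|\operatorname{tr}(EuB)|\le\|B^{1/2}E\|_{\rm HS}\|uB^{1/2}\|_{\rm HS}\le C\|u\|_\infty(\operatorname{tr}EH_Q)^{1/2}.$$

The same bound holds for $\operatorname{tr}(EBu)$. This handles the next two terms. The remainder contributes at most $\|E\|_{\rm HS}\,O(1/Q)=O(Q^{-1/2})$. ∎

### 3.3. Proof of Theorem 1

We may assume $\sigma_c\neq0$. Choose a finite predictor $\tilde F=\sum_{q=1}^hg_qU^qF$ with $\|F-\tilde F\|_*\le e_*+\delta/16$.

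Let $\eta\in(0,1)$ be a small number, fixed below in terms of $\tilde F$ and $\delta$. With the constants of Lemma 2, choose $\lambda>0$ outside the spectrum of $\hat P_\infty$ such that $C_\eta\lambda\le\eta$. Choose $\kappa_0\in(0,\sigma_c(\mathbb T))$ such that $C\kappa_0\le\eta$. The hypothesis $\kappa(n,N)\le\kappa_0$ then forces $n<N$. Below, $o(1)$ refers to $N\to\infty$, uniformly in such $n$ and in $Q\ge N$.

*Step 1: Separating the persistent modes.* Let $\Pi_Q^\lambda$ be the spectral projection of $\hat P_Q$ for $(\lambda,\infty)$, including the case $Q=\infty$. For large $Q$ its rank is a constant $J$. It converges in norm, hence in Hilbert–Schmidt norm, to $\Pi_\infty^\lambda$, which commutes with $U$. Put

$$\Pi_Q=\Pi_{n+J,Q},\qquad E_Q=\Pi_Q-\Pi_Q^\lambda .$$

Then $E_Q$ is an orthogonal projection of rank at most $n$, and $\|E_Q\hat P_QE_Q\|\le\lambda$. Lemma 2 gives

$$\operatorname{tr}(E_QH_Q)\le3\eta\qquad(Q\ge N).\tag{4}$$

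*Step 2: Summing over window lengths.* Define

$$Z(Q)=Q\operatorname{tr}\big((\Pi_Q-\Pi_\infty^\lambda)\hat P_Q\big).$$

By Ky Fan's principle [9], $\Pi_Q$ maximizes $\operatorname{tr}(\Pi\hat P_Q)$ over orthogonal projections $\Pi$ of rank at most $n+J$. Together with (4), this gives

$$0\le Z(Q)\le Q(3\eta+o(1)).$$

At length $Q+h$, use $U^{-h}\Pi_QU^h$ as a competitor. Since $\Pi_\infty^\lambda$ commutes with $U$,

$$Z(Q+h)-Z(Q)\ge\operatorname{tr}\big((\Pi_Q-\Pi_\infty^\lambda)D_Q\big)=\operatorname{tr}(E_QD_Q)+o(1).$$

Sum over $N\le Q<2N$. The left side telescopes and is at most

$$\sum_{Q=2N}^{2N+h-1}Z(Q)\le3Nh(3\eta+o(1)).$$

Lemma 3 and (4) now yield

$$\frac1N\sum_{Q=N}^{2N-1}\sum_{q=1}^h\|E_Qm_Q^{1/2}U^qF\|^2\le C_h\sqrt\eta+o(1).$$

Fix $\eta$ so that $C_h\sqrt\eta\sum_qg_q^2<\delta^3/256$. For large $N$, the Cauchy–Schwarz and Markov inequalities show that

$$\|E_Qm_Q^{1/2}\tilde F\|\le\delta/16\tag{5}$$

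for all but at most $\delta N$ values of $Q\in[N,2N)$.

*Step 3: Returning to the signal.* The range of $\Pi_\infty^\lambda$ is finite-dimensional and invariant, so it is spanned by eigenfunctions of $U$. Multiplication by $m_\infty^{1/2}$ commutes with $U$. Therefore $\Pi_\infty^\lambda m_\infty^{1/2}F_c=0$ and $\|F\|_*^2=\|F_p\|_*^2+\|F_c\|_*^2$. In particular,

$$\|\Pi_Q^\lambda m_Q^{1/2}F\|\le\|F_p\|_*+o(1).$$

Whenever (5) holds, we also have

$$\|E_Qm_Q^{1/2}F\|\le\|m_Q^{1/2}(F-\tilde F)\|+\delta/16\le e_*+\delta/8+o(1).$$

For these $Q$,

$$\mathcal E(n,Q)\ge\mathcal E(n+J,Q)\ge\|F_c\|_*^2-(e_*+\delta/8)^2-o(1).$$

Since $e_*\le1$, the theorem follows. ∎

## 4. Sharpness of the lower bound

### 4.1. An upper bound of matching order

**Theorem 4.** *For all $n$ and $Q$, we have $\mathcal E(n,Q)\le CQ/n$. Moreover, for every $\delta>0$ there are $\kappa_0>0$ and $L\in\mathbb N$ with the following property. If $\kappa(n,N)\ge\sigma_c(\mathbb T)-\kappa_0$, then $\mathcal E(Ln,Q)\le\delta$ for all but at most $\delta N$ of the integers $Q\in[N,2N)$.*

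*Proof.* We first compare $\hat P_Q$ with the covariance operator $\Gamma_Q$. Up to a constant factor in $[C^{-1},C]$, we have $m_Q^{1/2}=w_Q\zeta$, where

$$\zeta(\omega)=\int e^{\beta c_Q(\omega,\omega')}\,\frac{e^{-\beta a_Q(\omega')/2}}{r_Q(\omega')}\,d\rho(\omega').$$

Consider the reproducing kernel Hilbert space of $e^{\beta v\cdot v'/2}$ on $\mathbb R^Q$. The function $v\mapsto e^{\beta v\cdot z}$ is the kernel section at $2z$, and has norm $e^{\beta|z|^2}$. Thus $\zeta$, as a function of $v_Q$, has norm at most $C$ in this space.

It follows that $Ce^{\beta c_Q/2}-\zeta\otimes\zeta$ is Gram. So is $(2/\beta)e^{\beta c_Q/2}-c_Q$, by its power series. Taking products shows that $Ce^{\beta c_Q}-(\zeta\otimes\zeta)c_Q$ is Gram. Consequently,

$$m_Q^{1/2}\Gamma_Qm_Q^{1/2}\le C\hat P_Q,\qquad m_Q^{1/2}(I+n\Gamma_Q)m_Q^{1/2}\le C(I+n\hat P_Q).$$

By the trace bound in (1), every eigenvalue of $\hat P_Q$ after the first $n$ is at most $C/n$. Hence $I-\Pi_{n,Q}\le C(I+n\hat P_Q)^{-1}$. Inversion reverses the order of positive operators, so

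$$\mathcal E(n,Q)\le C\langle F,(I+n\Gamma_Q)^{-1}F\rangle.\tag{6}$$

The first claim follows from $\Gamma_Q\ge Q^{-1}F\otimes F$.

For the second claim, we use a determinant argument familiar from stochastic regression [10]. Put $V_Q=Q\Gamma_Q$, $V_0=0$, and $t=Ln/(2N)$. Since $V_Q-F\otimes F=U^{-1}V_{Q-1}U$, the rank-one determinant formula gives

$$t\langle F,(I+tV_Q)^{-1}F\rangle=1-\frac{\det(I+tV_{Q-1})}{\det(I+tV_Q)}\le\log\frac{\det(I+tV_Q)}{\det(I+tV_{Q-1})}.$$

Also, $Ln\Gamma_Q\ge tV_Q$ for $Q<2N$. Let $\gamma_0(Q)\ge\gamma_1(Q)\ge\cdots$ be the eigenvalues of $\Gamma_Q$, whose sum is at most 1. Summing (6) gives

$$\frac1N\sum_{Q=N}^{2N-1}\mathcal E(Ln,Q)\le\frac C{Ln}\sum_j\log\big(1+Ln\gamma_j(2N)\big).$$

Let $R,M$ be positive integers. Use $\log(1+s)\le\sqrt s$ for the first $R+Mn$ terms, and $\log(1+s)\le s$ for the others. By Cauchy–Schwarz and Lemma 8(b) in Appendix A, the right side is at most

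$$C\Big(\sqrt{(R+M)/L}+\varrho_R+\kappa_0+(4\pi/M)^2\Big),$$

where $\varrho_R\to0$ as $R\to\infty$. Choose $R$, $M$, $\kappa_0$, and then $L$, to make this at most $\delta^2$. Markov's inequality completes the proof. ∎

### 4.2. Growth of the number of modes

Let $n_\delta(Q)$ be the least $n\ge1$ with $\mathcal E(n,Q)\le\delta$. We say that $\sigma_c$ has *exact dimension* $\alpha$ if $\log\sigma_c([\theta-r,\theta+r])/\log r\to\alpha$ as $r\to0$, for $\sigma_c$-almost every $\theta$.

**Corollary 5.** *Suppose that $0<\delta<\Delta$.*

*(a) We have $n_\delta(Q)\le CQ/\delta$ for every $Q$. If $\sigma_c$ is absolutely continuous, then for every $\eta>0$ there is $c>0$ such that $n_\delta(Q)\ge cQ$ outside a set of upper density at most $\eta$.*

*(b) If $\sigma_c$ has exact dimension $\alpha$, then for every $\eta>0$ we have $Q^{\alpha-\eta}\le n_\delta(Q)\le Q^{\alpha+\eta}$ outside a set of density zero.*

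*Proof.* Apply Theorems 1 and 4 on dyadic blocks, with an arbitrarily small tolerance $\delta'<\min(\delta,\Delta-\delta)$. Each theorem gives an exceptional set of upper density at most $2\delta'$. Let $\kappa_0$ be the smaller of the two thresholds.

For (a), absolute continuity gives $c>0$ with $\kappa(\lceil2cN\rceil,N)\le\kappa_0$ for all large $N$.

For (b), Egorov's theorem gives a set $B$, missing at most $\kappa_0/2$ of the mass of $\sigma_c$, such that

$$r^{\alpha+\eta/3}\le\sigma_c([\theta-r,\theta+r])\le r^{\alpha-\eta/3}$$

for all $\theta\in B$ and all sufficiently small $r$, uniformly. The right inequality gives $\kappa(n,N)\le\kappa_0$ for $n\le N^{\alpha-2\eta/3}$ and large $N$. The left inequality, applied to a maximal $\pi/N$-separated subset of $B$, shows that $O(N^{\alpha+\eta/3})$ arcs of length $2\pi/N$ cover $B$. The two theorems give the stated bounds, and $\delta'$ was arbitrary. ∎

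### 4.3. A Bernoulli system reconstructed by four modes

The proof of Theorem 1 leaves room for the modes to capture the part of $F$ orthogonal to its own future. The next result, proved in Appendix B, shows that they can capture all of it. The conclusion does not depend on how ties between eigenvalues are broken.

**Theorem 6.** *For every $S\in\mathbb N$ there are a Bernoulli shift, a spatial domain of $2S$ points, and a continuous signal $F$ such that, for every $\epsilon>0$:*

*(a) $\|F\|_*^2=\|F_c\|_*^2=e_*^2=1/8$, and $\kappa(n,Q)\le n/(8Q)$.*

*(b) Any $n$ separable modes explain at most a fraction $n/S$ of the variance.*

*(c) For all large $Q$, the span of the four leading eigenfunctions of $P_Q$ contains an eigenfunction $\phi$ with $\|\phi-F\|=O(1/Q)$ and $\langle\phi,U^q\phi\rangle=0$ for every $q\ne0$. In particular, $\mathcal E(4,Q)=O(Q^{-2})$.*

Thus $e_*^2$ in Theorem 1 cannot be multiplied by any constant smaller than one. The example also shows that many delays need not make the leading eigenfunctions coherent.

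## 5. Application to the Kuramoto–Sivashinsky model

Consider $u_t=-uu_y-u_{yy}-u_{yyyy}$ for functions of zero spatial mean on a circle. Its global attractor $X$ is compact, the dynamics on it is a flow, and solutions on it have uniformly bounded derivatives of every order [11]. Translations and the reflection $u(y)\mapsto-u(-y)$ generate an action of $O(2)$ commuting with the flow. We take $F(u,y)=u(y)$, and let $\nu$ be normalized Lebesgue measure.

**Corollary 7.** *Let $\mu$ be a probability measure on $X$ that is invariant under the flow and under $O(2)$, and ergodic for the time-$\tau$ map. For every $k$ there is $M_k$, independent of $\tau$, such that for all $\epsilon,\delta>0$ and every fixed $n$,*

$$\mathcal E(n,Q)\ge\|F\|^2-M_k\tau^{2k}-\delta$$

*outside a set of $Q$ of density zero. If $\sigma$ is absolutely continuous, the same holds for any sequence $n=n_Q=o(Q)$.*

*Proof.* The system is homogeneous, so $m_\infty=1$. By ergodicity, each Koopman eigenspace in $L^2(\mu)$ is one-dimensional, and $O(2)$ acts on it by a character. Characters are trivial on the commutator subgroup, which is $SO(2)$.

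Every eigenfunction $z$ is therefore translation invariant, and $\langle z,F(\cdot,y)\rangle$ is independent of $y$. Its spatial mean is zero, so it vanishes. Hence $F=F_c$.

Now apply (2) and Theorem 1 on dyadic blocks, with arbitrarily small tolerance. For a sequence $n_Q$, use its maximum on each block. ∎

The variance explained by the leading POD mode does not depend on $\tau$, and it is positive unless $\mu$ is concentrated at $u=0$. Since $m_Q\to1$ boundedly in $L^2$, the POD error in $L^2(m_Q\rho)$ converges to its usual value. So, under the hypotheses of Corollary 7 and for small $\tau$, one POD mode has smaller error than any fixed number of VSA modes, in the same norm, for a set of $Q$ of density one. Symmetry and ergodicity of $\mu$ are assumptions here. We do not verify them for the regimes simulated in [1].

## 6. Conclusions

At fixed bandwidth, the efficiency of VSA and its infinite-delay limit cannot in general be had together. Although the method is nonlinear, the cost of reconstruction is governed by the concentration of the local power spectrum at scale $1/Q$. For a finely sampled smooth signal with absolutely continuous spectrum, that cost is of order $Q$ for most $Q$. Only the prediction error can escape the bound, and Theorem 6 shows that it sometimes does.

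The results concern the infinite-data operators and expansions in their leading eigenfunctions. They do not cover bandwidths that shrink with $Q$, or reconstructions that also use time shifts of the eigenfunctions. We have not determined when the exceptional values of $Q$ can be dispensed with.

## Appendix A. Eigenvalue estimates

For a positive trace-class operator $A$, let $\operatorname{tr}_nA$ be the sum of its $n$ largest eigenvalues. Ky Fan's principle identifies it with the maximum of $\operatorname{tr}(BA)$ over $0\le B\le I$ with $\operatorname{tr}B\le n$. In particular, $\operatorname{tr}_n$ is subadditive.

### A.1. Covariance kernels

Let $\varrho_R$ be the total mass of the atoms of $\sigma$ other than the $R$ largest. The following estimates are close to those in [6], from which the step function approximation is taken.

**Lemma 8.** *For all positive integers $n,Q,N,R,M$:*

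*(a) $\sum_{R\le j<R+n}\gamma_j(Q)\le\varrho_R+C\kappa(n,Q)$.*

*(b) $\sum_{j\ge R+Mn}\gamma_j(2N)\le\varrho_R+\sigma_c(\mathbb T)-\kappa(n,N)+(4\pi/M)^2$.*

*Proof.* (a) The nonzero $\gamma_j(Q)$ are the nonzero eigenvalues of the quadratic form

$$z\mapsto\frac1Q\int f_z\,d\sigma,\qquad f_z(\theta)=\Big|\sum_{q=0}^{Q-1}z_qe^{-iq\theta}\Big|^2 .$$

This form is additive in the measure, and its trace is the total mass. Divide $\mathbb T$ into $Q$ equal arcs, and split $\sigma$ into three parts.

The first part consists of the $R$ largest atoms and gives a form of rank at most $R$. The second consists of the other atoms, together with $\sigma_c$ restricted to its $n$ heaviest arcs. It gives a form of trace at most $\varrho_R+\kappa(n,Q)$.

The third part assigns mass at most $\kappa(n,Q)/n$ to each arc. For $|z|=1$, Gallagher's large sieve argument [12] gives

$$\sum_{\text{arcs }A}\sup_Af_z\le\frac Q{2\pi}\int f_z\,d\theta+\int|f_z'|\,d\theta\le(1+4\pi)Q .$$

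So the third form has norm at most $(1+4\pi)\kappa(n,Q)/n$. Interlacing under a perturbation of rank $R$, and subadditivity of $\operatorname{tr}_n$, prove (a).

(b) For any subspace $W$ of dimension at most $R+Mn$, the left side is at most $(2N)^{-1}\sum_{q=0}^{2N-1}\operatorname{dist}(U^{-q}F,W)^2$. Identify $U^{-q}F$ with $e^{-iq\theta}\in L^2(\sigma)$.

Cut a union of arcs attaining $\kappa(n,N)$ into at most $Mn$ disjoint pieces of diameter at most $2\pi/(MN)$, and remove the atoms from these pieces. Let $W$ be spanned by the indicators of the pieces and of the $R$ largest atoms. On each piece, $e^{-iq\theta}$ varies by at most $4\pi/M$. The uncovered mass is $\varrho_R+\sigma_c(\mathbb T)-\kappa(n,N)$. ∎

### A.2. Proof of Lemma 2

We need an operator form of the Bapat–Sunder majorization inequality [13]. Let $g=\sum_jg_j\otimes g_j$ be Gram with diagonal at most $M$. Multiplying the kernel of $A$ by $g$ gives the operator $\sum_jg_jAg_j$. If $E$ is an orthogonal projection of rank at most $n$, then $B=\sum_jg_jEg_j$ satisfies $0\le B\le MI$ and $\operatorname{tr}B\le Mn$. Therefore

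$$\operatorname{tr}\Big(E\sum_jg_jAg_j\Big)=\operatorname{tr}(BA)\le M\operatorname{tr}_nA.\tag{7}$$

Split $v_Q$ into its projection onto the $R$ leading eigenvectors of $\int v_Qv_Q^\top d\rho$ (all of them if $Q\le R$) and the orthogonal remainder. This gives $c_Q=c_\flat+c_\sharp$, where both kernels are Gram with diagonal at most 1. The first has at most $R$ terms. The operator of the second has eigenvalues $\gamma_j(Q)$, $j\ge R$.

Write $(1+s)e^{\beta s}=\sum_j\psi_js^j$, with $\psi_j=(1+j/\beta)\beta^j/j!$. For any $k$,

$$(1+c_Q)e^{\beta c_Q}=\sum_{j\le k}\psi_jc_\flat^j+\sum_{j>k}\psi_jc_\flat^j+c_\sharp\sum_{j\ge1}\psi_j\sum_{p=0}^{j-1}c_Q^pc_\flat^{j-1-p}.$$

Multiplication by $w_Q\otimes w_Q$ splits $H_Q$ into three positive operators.

The first has rank at most $(R+1)^k$. It is bounded above by $(1+k/\beta)\hat P_Q$, because each $c_Q^j-c_\flat^j$ is Gram. Its trace against $E$ is thus at most $(R+1)^k(1+k/\beta)\|E\hat P_QE\|$.

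The second has trace at most $C\sum_{j>k}\psi_j$.

The kernel of the third is $c_\sharp$ times a Gram kernel with diagonal at most $C$. By (7) and Lemma 8(a), its trace against $E$ is at most $C\varrho_R+C\kappa(n,Q)$.

It remains to choose $R$ and $k$ so that $C\varrho_R+C\sum_{j>k}\psi_j\le\eta$. ∎

## Appendix B. Proof of Theorem 6

### B.1. Construction

Let $Y=\{1,\dots,2S\}$ with uniform measure, and call the sites $y\le S$ active. Each site carries two-sided sequences of fair bits $B_q$ and fair signs $\xi_q$, with all variables at all sites independent. Let $\Phi$ be the shift, oriented so that $U^{-1}$ raises indices. On $\Omega$, read the variables at the site $y$, and set

$$A_q=B_q(1-B_{q+1})\,1_{\{y\le S\}},\qquad F=\xi_0A_0 .$$

Then $U^{-q}F=\xi_qA_q$ and $\rho(A_q=1)=1/8$. The independent signs make $F$ white noise, also under any weight depending only on $y$. We show below that $m_\infty=1$, which gives (a). The functions $F(\cdot,y)$, $y\le S$, are orthogonal and have equal norms, which gives (b).

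### B.2. Reduction by sign symmetry

Put

$$\vartheta=\tanh\frac\beta Q,\qquad t=Q\log\cosh\frac\beta Q\sim\frac{\beta^2}{2Q},\qquad\chi=\frac1Q\sum_{p=0}^{Q-1}A_p\otimes A_p,\qquad g=e^{-\beta a_Q/2}.$$

Since $A_q\in\{0,1\}$, we have exactly

$$k_Q=(g\otimes g)\,e^{t\chi}\prod_{q=0}^{Q-1}\big(1+\vartheta\,\xi_qA_q\otimes\xi_qA_q\big).$$

The product averages to 1 over the signs in either argument. So $r_Q$ and $l_Q$ are the normalization functions of $(g\otimes g)e^{t\chi}$. Let $P^\circ$ be the Markov operator obtained from that kernel. With $d\rho_g=g\,d\rho/\int g\,d\rho$, its kernel is

$$p^\circ=\frac{e^{t\chi}}{\tilde l\otimes\tilde r},\qquad\tilde r=\int e^{t\chi(\cdot,\omega)}d\rho_g(\omega),\qquad\tilde l=\int\frac{e^{t\chi(\cdot,\omega)}}{\tilde r(\omega)}d\rho(\omega).$$

In particular, $m_Q\propto\tilde l/\tilde r=1+O(t)$, so $m_\infty=1$.

For $\mathcal I\subseteq\{0,\dots,Q-1\}$, let $\xi_{\mathcal I}$ and $A_{\mathcal I}$ denote products over $\mathcal I$. The *sector* $\mathcal I$ consists of the functions $\xi_{\mathcal I}f$ with $f$ independent of the signs. The sectors are orthogonal, and their sum contains the range of $P_Q$. On the sector $\mathcal I$, the operator $P_Q$ acts on $f$ as $\vartheta^{|\mathcal I|}A_{\mathcal I}P^\circ A_{\mathcal I}$.

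All eigenvalues in sectors with $|\mathcal I|\ge2$ are at most $\vartheta^2=O(Q^{-2})$.

In $L^2$, $\chi$ converges to the rank-one kernel $\chi_\infty$ equal to $1/16$ when both sites are active, and to zero otherwise. The symmetrized kernel of the empty sector is therefore $(w_Q\otimes w_Q)(1+t\chi_\infty)+o(t)$ in $L^2$. All but two of its eigenvalues are thus $o(1/Q)$.

### B.3. The sectors with one sign

Let $\rho_q=\rho(\,\cdot\mid A_q=1)$. The nonzero eigenvalues of the sector $\{q\}$ are $\vartheta/8$ times those of the kernel $p^\circ$ on $L^2(\rho_q)$.

Expand in $t$, holding $\chi$ and $\rho_g$ fixed. Uniformly,

$$p^\circ=1+tp_1+t^2p_2+O(t^3),\qquad p_1=\frac1Q\sum_{p=0}^{Q-1}(A_p-\bar A_p)\otimes(A_p-\tfrac18),$$

where $\bar A_p=\int A_p\,d\rho_g$. In $L^2$, $g$ tends to $e^{-\beta/8}$ on active sites, and it equals 1 on the others. Hence, uniformly in $p$,

$$\bar A_p\longrightarrow\bar A=\frac1{4(1+e^{\beta/8})}<\frac18.\tag{8}$$

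The kernels $p_1,p_2$ are formed from $\chi$ by finitely many sums, products, and integrations against $\rho$ or $\rho_g$. They are therefore uniformly bounded, and converge in $L^2$ to kernels depending only on whether each of the two sites is active.

On $L^2(\rho_q)$, the kernel 1 is a rank-one orthogonal projection. Perturbation theory for its simple eigenvalue [14] gives an eigenfunction $1+O(t)$ of $p^\circ$, with eigenvalue

$$1+t\langle1,p_11\rangle+t^2\big(\langle1,p_21\rangle+\langle1,p_1(p_11)\rangle-\langle1,p_11\rangle^2\big)+O(t^3).\tag{9}$$

Here the kernels act as operators on $L^2(\rho_q)$. All other eigenvalues are $O(t)$, and these estimates are uniform in $q$.

The measure $\rho_q\le8\rho$ is carried by the active sites, where the limits of $p_1$ and $p_2$ are constant. So the coefficient of $t^2$ in (9) converges, uniformly in $q$, to a number independent of $q$.

For the coefficient of $t$, let $G_{pq}=\int A_p\,d\rho_q$. This equals 1 if $p=q$, equals 0 if $|p-q|=1$, and equals $1/4$ otherwise. We have

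$$\langle1,p_11\rangle=\frac1Q\sum_{p=0}^{Q-1}(G_{pq}-\bar A_p)(G_{pq}-\tfrac18).$$

Compare this sum with the one in which every $G_{pq}$ is $1/4$, which does not depend on $q$. The summand $p=q$ changes by a constant plus $o(1)$. Each summand with $|p-q|=1$ changes by $(\bar A_p-1/8)/4$.

Let $\deg q$ be the number of neighbors of $q$ in $\{0,\dots,Q-1\}$. The top eigenvalue of the sector $\{q\}$ is then

$$\Lambda_q=\frac\vartheta8\Big(b_Q-\frac t{4Q}\big(\tfrac18-\bar A\big)\deg q+o(Q^{-2})\Big),$$

uniformly in $q$, where $b_Q\to1$ is independent of $q$. By (8), and since $t/Q\sim\beta^2/(2Q^2)$, we have $\Lambda_q<\Lambda_0$ for all $0<q<Q-1$ once $Q$ is large.

Now $\Lambda_0\sim\beta/(8Q)$. So at most four eigenvalues of $P_Q$, counted with multiplicity, are at least $\Lambda_0$: two from the empty sector, and one from each of $\{0\}$ and $\{Q-1\}$. The span of the four leading eigenfunctions therefore contains the top eigenfunction of the sector $\{0\}$.

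That eigenfunction is $\phi=\xi_0A_0f$, where $f$ is independent of the signs and $\|f-1\|_{L^2(\rho_0)}=O(t)$. Thus $\|\phi-F\|=O(1/Q)$. Independence of the signs gives $\langle\phi,U^q\phi\rangle=0$ for $q\neq0$. ∎

## Appendix C. Variable bandwidths

The computations in [1] use the kernel $k_Q^s=\exp(-(s_Q\otimes s_Q)d_Q^2/\epsilon)$, with a scaling function $s_Q$.

**Proposition 9.** *Suppose that the system is homogeneous. Suppose also that the $s_Q$ are uniformly bounded, converge in $L^2$ to a constant $s_\infty>0$, and satisfy $\|Us_{Q+1}-s_Q\|_\infty=O(1/Q)$. Then Theorem 1 holds for the Markov normalization of $k_Q^s$.*

The scaling in [1] is a power of the product of $r_Q$ and the root-mean-square time derivative over the window. In the setting of Corollary 7, it meets these hypotheses if the latter factor is omitted, or is uniformly bounded away from zero for large $Q$.

*Proof.* A superscript $s$ marks objects built from $k_Q^s$. Unmarked objects refer to the fixed-bandwidth kernel with $\beta=2s_\infty^2/\epsilon$. By homogeneity, $a_Q$ converges in $L^2$ to a constant $a$.

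Call a family of kernels *tame* if its members have the form $\langle f(\omega),g(\omega')\rangle$, with uniformly bounded Hilbert space valued maps $f,g$. Such a kernel has trace norm at most $\|f\|_{L^2}\|g\|_{L^2}$. Hence a tame kernel multiplied by $u\otimes1$ or $1\otimes u$ has trace norm $O(\|u\|_{L^2})$. Direct sums and tensor products show that entire functions of finitely many tame families are tame.

Now $k_Q^s-k_Q$ is $s_Q\otimes s_Q-s_\infty^2$ times an entire function of $s_Q\otimes s_Q$ and $d_Q^2$. It therefore tends to zero in trace norm. The normalization functions have the same $L^2$ limits for the two kernels, so $\hat P^s_Q-\hat P_Q\to0$ in trace norm as well.

Expanding as in Lemma 3, the increment $D_Q^s$ has kernel

$$\hat p_Q^s\Big[h+u_0\otimes1+1\otimes u_0-\frac{s_Q\otimes s_Q}\epsilon\big(b_0\otimes1+1\otimes b_0-2b-hd_Q^2\big)-\frac{d_Q^2}\epsilon\big(\dot s\otimes s_Q+s_Q\otimes\dot s\big)\Big]+O(1/Q).$$

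Here $b_0=\sum_{q=1}^h(U^qF)^2$, $\dot s=(Q+h)(U^hs_{Q+h}-s_Q)$, and $u_0$ comes from the normalization. All three are uniformly bounded.

Replace $\hat p^s_Q$, $s_Q$, and $d_Q^2$ by $\hat p_Q$, $s_\infty$, and $2a-2c_Q$. By tameness, this changes the operator by $o(1)$ in trace norm. The result has the form (3) with uniformly bounded $u_1,u_2$. So Lemma 3 holds for $D_Q^s$, with the unmarked $H_Q$ and $m_Q$ on the right side.

Finally, repeat Section 3.3 with the spectral projections of $\hat P_Q^s$. This operator may be indefinite, but its leading eigenfunctions with positive eigenvalues still maximize the trace among projections of bounded rank. We have $\|E_Q\hat P_QE_Q\|\le\lambda+o(1)$, so (4) holds up to $o(1)$. The remaining steps are unchanged, because $\hat P_Q^s-\hat P_Q\to0$ in trace norm and $m_Q^s-m_Q\to0$ in $L^2$. ∎
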